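# SHARP SINGULAR VALUE AND STEP SIZE CRITERIA FOR STRONG CONVERGENCE OF A PARALLEL TSENG ALGORITHM ON LINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Guan, Tang and Xie average two self-adaptive Tseng steps in order to solve a monotone inclusion and a variational inequality simultaneously, and they state a weak convergence theorem. We study when the convergence is strong for linear data. Suppose that the weights and step sizes are within $O(n^{-\gamma})$ of constants, where $0\le\gamma<1/2$; the case $\gamma=0$ covers all admissible parameters. We prove that a bound $\sigma_n$ on the singular values of the joint residual operator guarantees strong convergence if and only if $(2-2\gamma)^{-n}\log(1/\sigma_n)$ is unbounded above. Thus even doubly exponential decay can be insufficient. We also settle the case without compactness for a smooth, regularly varying, summable function $\varphi$: parameter increments of order $\varphi(n)$ guarantee strong convergence if and only if $\sum n^{-4}\varphi(n)^{-2}=\infty$.*

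**Keywords:** Tseng algorithm, strong convergence, singular values, monotone inclusion, variational inequality

**MSC2020:** 47H05, 47J25, 47B06, 65K15.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence. For a closed convex set $C$, we write $P_C$ for the projection onto $C$ and $N_C$ for the normal cone.

Let $A,F:H\to H$ and $B:H\to2^H$. The monotone inclusion problem and the variational inequality problem ask for $x$ with
$$0\in(A+B)x,\tag{1}$$
$$x\in C,\qquad \langle Fx,v-x\rangle\ge0\quad\forall v\in C,\tag{2}$$
respectively. We denote the set of common solutions by $S$.

In 2000, Tseng [2] proposed the following scheme for (1):
$$y_n=(I+\lambda_nB)^{-1}(I-\lambda_nA)x_n,\qquad x_{n+1}=y_n-\lambda_n(Ay_n-Ax_n).$$
Recently, Guan, Tang and Xie [1] took one such step for (1) and one for (2), and averaged the two with a weight $\theta_n$. Each step has its own self-adaptive step size, and the first may grow by summable increments $\tau_n$. Their Theorem 3.1 asserts weak convergence to a point of $S$.

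For nonlinear mappings, averaged iterations need not converge strongly [3]. The linear case is different. In 1978, Baillon, Bruck and Reich [4] proved strong convergence for the iterates of one averaged linear mapping. Bauschke and Gao [5] and Bartz, Bauschke and Gao [6] extended this to variable relaxation parameters. In these results all steps commute.

For noncommuting steps, strong convergence is known for quasi-periodic products of orthogonal projections [7], under bounded regularity assumptions [8], and for decreasing sequences of positive contractions when $1$ is outside the essential spectrum of one of them [9]. It can fail for unrestricted products of projections [10, 11, 12].

The steps in [1] do not commute, but their step sizes converge and have bounded variation. One may therefore hope for strong convergence on linear problems, at least when the operators are compact and so are norm limits of finite-rank operators. We show that this is false, and we determine what has to be added.

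(a) Let the weights and the generated step sizes be within $O(n^{-\gamma})$ of constants, with $0\le\gamma<1/2$. Then the critical decay of the singular values is $\exp(-K(2-2\gamma)^n)$. Strong convergence can fail at this rate for every $K$, and it holds if the singular values admit no lower bound of this form (Theorem 3.1).

(b) With no assumption on the singular values, there is an exact series test for smooth, regularly varying increments. Its critical order is $n^{-3/2}(\log n)^{1/2}$ (Theorem 3.2).

Three ideas are borrowed. Following inner products $\langle x_{n+s},x_n\rangle$ at a fixed lag comes from nonlinear ergodic theory [4, 13]. Steering an orbit along consecutive quarter circles is the plan of [10, 11, 12]. The divided differences in our second example are modelled on Löwner's matrices [14].

## 2. Preliminaries

We write $X\lesssim Y$ if $X\le MY$ with a constant $M$ independent of the running indices. The singular values of a bounded operator $\mathcal R$ are
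$$s_n=\inf\{\|\mathcal R-L\|:\operatorname{rank}L<n\}.$$
Thus $s_n\ge\eta$ if $\|\mathcal Rv\|\ge\eta\|v\|$ on a subspace of dimension $n$, and $s_n\le\eta$ if $\|\mathcal Rv\|\le\eta\|v\|$ on a closed subspace of codimension $n-1$. Standard facts on resolvents can be found in [15].

**Lemma 2.1.** *Let $G$ be maximally monotone with a linear graph, and let $R=I-(I+G)^{-1}$. Then $R$ is linear, $\|R\|\le1$ and $\ker R=G^{-1}(0)$. For $y^*\in Gy$, $\bar y^*\in G\bar y$ and $v\in H$:*

(i) $R(y+y^*)=y^*$;

(ii) $\|R^*v\|^2\le\langle Rv,v\rangle$;

(iii) $|\langle y,\bar y^*\rangle+\langle\bar y,y^*\rangle|\le2\langle y,y^*\rangle^{1/2}\langle\bar y,\bar y^*\rangle^{1/2}$.

*Proof.* The first assertions and (i) are basic properties of the resolvent. The operator $2R-I$ is nonexpansive, hence so is its adjoint, which gives (ii). Part (iii) follows from $\langle y+t\bar y,y^*+t\bar y^*\rangle\ge0$ for all real $t$. ∎

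**Lemma 2.2.** *Suppose that $\langle v_n,x_l\rangle=-\langle v_l,x_n\rangle$ for all $n,l$, and let $\eta>0$. Then there is a linear monotone $A:H\to H$ with $\|A\|\le1/\eta$ and $A(x_n+\eta v_n)=v_n$ for all $n$.*

*Proof.* The families $\{x_n+\eta v_n\}$ and $\{x_n-\eta v_n\}$ have the same Gram matrix. Hence there is a partial isometry $U$ with $U(x_n+\eta v_n)=x_n-\eta v_n$. Take $A=(I-U)/(2\eta)$. ∎

## 3. Main results

We work under the following assumptions.

**(C1)** $A$ and $F$ are bounded, linear and monotone, $B$ is maximally monotone with a linear graph, and $C$ is a closed subspace.

**(C2)** $\mu,\rho\in(0,1)$ and $\lambda_1,\xi_1>0$. The sequences $\alpha_n,\beta_n,\tau_n$ are nonnegative and summable, and $0<\inf\theta_n\le\sup\theta_n<1$.

A linear pseudomonotone operator is monotone, as one sees by comparing $x$ with $0$. So (C1) describes all linear instances of the problem in [1]. Put $\kappa_n=\alpha_n+\beta_n$, $\Gamma=\sum\tau_n$, and
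$$G_1=A+B,\qquad G_2=F+N_C,\qquad R_i=I-(I+G_i)^{-1},\qquad\mathcal Rx=(R_1x,R_2x).$$
Then $S=\ker\mathcal R$. From now on, $s_n$ denotes the singular values of the *joint residual operator* $\mathcal R$. If $B=0$ and $C=H$, then $R_1=(I+A)^{-1}A$ and $R_2=(I+F)^{-1}F$. In that case $s_n$ is at most the $n$-th singular value of $x\mapsto(Ax,Fx)$, and is comparable to it.

**Algorithm 1** ([1]). Choose $u_{-1},u_0,u_1\in H$. For $n\ge1$, perform the following steps, reading a quotient with zero denominator as $+\infty$.

**Step 1.** Set
$$w_n=u_n+\alpha_n(u_n-u_{n-1})+\beta_n(u_{n-1}-u_{n-2}),\qquad y_n=(I+\lambda_nB)^{-1}(I-\lambda_nA)w_n,$$
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+\tau_n\Big\}.$$

**Step 2.** Set
$$z_n=P_C(w_n-\xi_nFw_n),\qquad\xi_{n+1}=\min\Big\{\frac{\rho\|u_n-z_n\|}{\|Fu_n-Fz_n\|},\ \xi_n\Big\}.$$

**Step 3.** Set
$$u_{n+1}=\theta_n[y_n-\lambda_n(Ay_n-Aw_n)]+(1-\theta_n)[z_n-\xi_n(Fz_n-Fw_n)].$$

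The analysis in [1] uses $w_n$ instead of $u_n$ in the rule for $\xi_{n+1}$. Our proofs apply to both versions, and they do not use the convergence theorem of [1].

Define
$$a_n=\theta_n\lambda_n,\qquad b_n=(1-\theta_n)\xi_n,\qquad d(n,l)=|a_n-a_l|+|b_n-b_l|.$$
We call a bounded sequence $\{x_n\}$ an *approximate orbit* if there are pairs $y_n^*\in G_1y_n$ and $z_n^*\in G_2z_n$ such that
$$x_{n+1}=x_n-a_ny_n^*-b_nz_n^*+r_n,\qquad\sum\|r_n\|<\infty,\qquad\sum\varepsilon_n^2<\infty,\tag{3}$$
where
$$\varepsilon_n^2=\|x_n-y_n\|^2+\|y_n^*\|^2+\langle y_n,y_n^*\rangle+\|x_n-z_n\|^2+\|z_n^*\|^2+\langle z_n,z_n^*\rangle.$$
All six terms are nonnegative.

**Lemma 3.1.** *Under (C1) and (C2), the sequence $\{u_n\}$ of Algorithm 1 is an approximate orbit with $r_n=w_n-u_n$.*

*Proof.* We have $\lambda_n\ge\min\{\lambda_1,\mu/\|A\|\}$ and $\xi_n\ge\min\{\xi_1,\rho/\|F\|\}$. The sequences $\lambda_n-\sum_{j<n}\tau_j$ and $\xi_n$ are nonincreasing. Hence both step sizes have positive limits.

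Put
$$y_n^*=\lambda_n^{-1}(w_n-y_n)-A(w_n-y_n)\in G_1y_n,\qquad z_n^*=\xi_n^{-1}(w_n-z_n)-F(w_n-z_n)\in G_2z_n.$$
Then $u_{n+1}=\theta_n(w_n-\lambda_ny_n^*)+(1-\theta_n)(w_n-\xi_nz_n^*)$, which is the recursion in (3). Expanding the square gives Tseng's identity
$$\|w_n-\lambda_ny_n^*\|^2=\|w_n\|^2-2\lambda_n\langle y_n,y_n^*\rangle-\|w_n-y_n\|^2+\lambda_n^2\|A(w_n-y_n)\|^2,\tag{4}$$
and the analogous identity holds for $z_n$. The step size rules give
$$\|A(w_n-y_n)\|\le\frac{\mu}{\lambda_{n+1}}\|w_n-y_n\|,\qquad\|F(w_n-z_n)\|\le\frac{\rho}{\xi_{n+1}}\|w_n-z_n\|+M\|r_n\|.$$
Also $\|y_n^*\|\lesssim\|w_n-y_n\|$ and $\|z_n^*\|\lesssim\|w_n-z_n\|$. By convexity, there are $c,M>0$ such that, for large $n$,
$$\|u_{n+1}\|^2\le\|w_n\|^2-c\,\varepsilon_n^2+M\|r_n\|^2.\tag{5}$$

Let $U_n=\max\{\|u_n\|,\|u_{n-1}\|,\|u_{n-2}\|\}$. Since $\|r_n\|\le2\kappa_nU_n$, inequality (5) gives $U_{n+1}\le(1+M'\kappa_n)U_n$ for large $n$. Thus $\{u_n\}$ is bounded and $\sum\|r_n\|<\infty$. Summing (5) gives $\sum\varepsilon_n^2<\infty$. ∎

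**Lemma 3.2.** *Any two approximate orbits $\{x_n\}$ and $\{\bar x_n\}$ with the same $a_n,b_n$ satisfy*
$$|\langle x_{n+1},\bar x_{l+1}\rangle-\langle x_n,\bar x_l\rangle|\lesssim d(n,l)\min\{\varepsilon_n,\bar\varepsilon_l\}+\varepsilon_n\bar\varepsilon_l+\|r_n\|+\|\bar r_l\|.\tag{6}$$
*The constant depends only on bounds for the weights $a,b$ and for the vectors $x,\bar x,r,\bar r$ at the indices involved.*

*Proof.* By (3), the difference equals
$$-a_n\langle y_n^*,\bar x_l\rangle-a_l\langle x_n,\bar y_l^*\rangle-b_n\langle z_n^*,\bar x_l\rangle-b_l\langle x_n,\bar z_l^*\rangle+O(\varepsilon_n\bar\varepsilon_l+\|r_n\|+\|\bar r_l\|).$$
Lemma 2.1(iii) gives $|\langle y_n^*,\bar x_l\rangle+\langle x_n,\bar y_l^*\rangle|\le4\varepsilon_n\bar\varepsilon_l$. Hence, up to $O(\varepsilon_n\bar\varepsilon_l)$, the sum of the first two terms equals $(a_l-a_n)\langle y_n^*,\bar x_l\rangle$, and it also equals $(a_n-a_l)\langle x_n,\bar y_l^*\rangle$. The next two terms are treated in the same way. ∎

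**Lemma 3.3.** *Assume (C1) and (C2), and put $x_n=u_n-P_Su_n$. Then $\{P_Su_n\}$ converges strongly, and $\{x_n\}$ is an approximate orbit. Moreover, $\|\mathcal Rx_n\|\lesssim\varepsilon_n$, $x_n\rightharpoonup0$, and $\ell=\lim\|x_n\|$ exists. There are numbers $\zeta_m\to0$ such that, for all $s\ge0$ and $N\ge m$,*
$$|\langle x_{N+s},x_N\rangle-\langle x_{m+s},x_m\rangle|\lesssim\sum_{n=m}^{N-1}d(n+s,n)\min\{\varepsilon_n,\varepsilon_{n+s}\}+\zeta_m.\tag{7}$$

*Proof.* By Lemma 2.1(i) and (ii), $y_n^*$ and $z_n^*$ are orthogonal to $S$. Hence $P_Su_{n+1}-P_Su_n=P_Sr_n$, which is absolutely summable. Subtracting $P_Su_n$ from $y_n$ and $z_n$ shows that $\{x_n\}$ is an approximate orbit with the same $\varepsilon_n$.

Lemma 2.1(i) gives $\|\mathcal Rx_n\|\lesssim\varepsilon_n\to0$. So every weak cluster point of $\{x_n\}$ lies in $S\cap S^\perp=\{0\}$. The limit $\ell$ exists by (6) with $l=n$. Summing (6) gives (7) with $\zeta_m=\sum_{n\ge m}(\varepsilon_n^2+\|r_n\|)$. ∎

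Thus $\{u_n\}$ always converges weakly to a point of $S$, and it converges strongly exactly when $\ell=0$.

In our examples $B=0$, $C=H$, $\theta_n\equiv\theta$, and
$$(\lambda_1+\Gamma)\|A\|\le\mu,\qquad\xi_1\|F\|\le\rho.\tag{8}$$
Under (8), $\lambda_{n+1}=\lambda_n+\tau_n$ and $\xi_n=\xi_1$ for all initial guesses. In this setting we say that *strong convergence fails generically* if, with $u_{-1}=u_0=u_1$, the iterates do not converge strongly for any $u_1$ in some dense open subset of $H$.

**Lemma 3.4.** *There is $\delta>0$, depending only on $\mu,\rho,\lambda_1,\xi_1$ and on upper bounds for $\Gamma$ and $\sum\kappa_n$, with the following property. Let $B=0$, $C=H$, $\theta_n\equiv\theta$ and $\|A\|,\|F\|\le\delta$. Then (8) holds. If in addition there is an approximate orbit of unit vectors $x_n\rightharpoonup0$, then strong convergence fails generically.*

*Proof.* Take $\delta$ small enough for (8). Then $u_{n+1}=T_nw_n$, where
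$$T_n=\theta(I-\lambda_nA+\lambda_n^2A^2)+(1-\theta)(I-\xi_1F+\xi_1^2F^2).$$
By (4) and (8), $\|T_n\|\le1$, and (5) holds for all $n$ with constants independent of $u_1$. Decrease $\delta$ so that $\|T_n-I\|\le\delta'$, where $\delta'\prod_j(1+2\kappa_j)\le1/4$. Put $p_n=\delta'\prod_{j\le n}(1+2\kappa_j)$.

We claim that $u_{n+1}=(I+D_n)u_n$, where $D_n$ is a linear operator independent of $u_1$ and $\|D_n\|\le p_n$. Start with $D_{-1}=D_0=0$. If the claim holds before step $n$, then inverting $I+D_{n-1}$ and $I+D_{n-2}$ gives $w_n=(I+Z_n)u_n$ with $\|Z_n\|\le2\kappa_np_{n-1}$. Hence $D_n=T_n-I+T_nZ_n$ has norm at most $\delta'+2\kappa_np_{n-1}\le p_n$. This proves the claim.

Consequently each mapping $u_1\mapsto u_m$ is invertible, and $\|u_{n+1}\|\le(1+\kappa_n)\|u_n\|$. Given $m$, choose $u_1$ so that $u_m=x_m$. For this orbit, $\sup_{n\ge m}\|u_n\|$ is bounded independently of $m$, and $\|w_n-u_n\|\lesssim\kappa_n$ for $n\ge m$. By (5), the sum of its squared defects $\varepsilon_n^2$ over $n\ge m$ is also bounded independently of $m$.

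Sum (6) with $l=n$ and apply the Cauchy–Schwarz inequality. For all $N\ge m$,
$$|\langle u_N,x_N\rangle-1|\lesssim\Big(\sum_{n\ge m}\varepsilon_n^2\Big)^{1/2}+\sum_{n\ge m}(\|r_n\|+\kappa_n),$$
where $\varepsilon_n$ and $r_n$ now belong to $\{x_n\}$. If $m$ is large, then $\langle u_N,x_N\rangle\ge1/2$ for all $N\ge m$. Since $x_N\rightharpoonup0$, the sequence $\{u_N\}$ does not converge strongly.

Finally, the linear mappings $u_1\mapsto u_n$ are uniformly bounded. So the initial points with strongly convergent orbits form a closed subspace, and we have shown that it is proper. ∎

We now prove the singular value criterion. Its hypothesis on the parameters is
$$|\theta_n-\theta|+|\lambda_n-\lambda|+|\xi_n-\xi|=O(n^{-\gamma})\quad\text{for some constants }\theta,\lambda,\xi.\tag{P$_\gamma$}$$
Condition (P$_0$) always holds. Under (8) with a constant weight, (P$_\gamma$) means that $\sum_{j\ge n}\tau_j=O(n^{-\gamma})$.

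**Theorem 3.1.** *Let $0\le\gamma<1/2$ and $\nu=2-2\gamma$.*

*(1) Assume (C1), (C2) and (P$_\gamma$). If*
$$\sup_n\ \nu^{-n}\log(1/s_n)=\infty,$$
*where $\log(1/0)=\infty$, then $\{u_n\}$ converges strongly to a point of $S$.*

*(2) Let $K>0$ and $\theta\in(0,1)$, and let $\mu,\rho,\lambda_1,\xi_1,\alpha_n,\beta_n$ be as in (C2). Then there are summable $\tau_n\ge0$ and skew-adjoint tridiagonal operators $A,F$ on $\ell^2$ with the following properties. For $B=0$, $C=H=\ell^2$ and $\theta_n\equiv\theta$, conditions (8) and (P$_\gamma$) hold,*
$$s_n\le\exp(-K\nu^n)\quad\text{for all }n,$$
*and strong convergence fails generically.*

*Hence, for a positive sequence $\{\sigma_n\}$, the bounds $s_n\le\sigma_n$ guarantee strong convergence under (C1), (C2) and (P$_\gamma$) if and only if $\sup_n\nu^{-n}\log(1/\sigma_n)=\infty$.*

*Proof.* (1) We use the notation of Lemma 3.3 and suppose that $\ell>0$. We shall show that $s_n\ge\exp(-K\nu^n)$ for some $K$ and all $n$.

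*Step 1: distant iterates are almost orthogonal on average.* For integers $T\ge2$, put
$$\Delta(T)=\max\Big\{\frac1T\sum_{t=T}^{2T-1}|\langle x_t,x_i\rangle|\ :\ 1\le i\le T/2,\ i^\nu\le T\Big\}.$$
We claim that $\Delta(T)\to0$. Fix $m$. The indices $i<m$ contribute $o(1)$, because $x_t\rightharpoonup0$.

For $i\ge m$, apply (7) with $N=i$ and $s=t-i\ge T/2$. By (P$_\gamma$), $d(n+s,n)\lesssim n^{-\gamma}$. Averaging over $t$ and using the Cauchy–Schwarz inequality, we obtain
$$\frac1T\sum_{t=T}^{2T-1}|\langle x_t,x_i\rangle|\lesssim\sup_{n\ge T/2}|\langle x_n,x_m\rangle|+\frac{i^{1-\gamma}}{\sqrt T}\Big(\sum_{n\ge T/2}\varepsilon_n^2\Big)^{1/2}+\zeta_m.$$
Here $i^{1-\gamma}=i^{\nu/2}\le\sqrt T$. Letting $T\to\infty$ and then $m\to\infty$ proves the claim.

Fix an integer $k$ with $\nu^k>12$, and put $t_0=2$. Given $t_0,\dots,t_{j-1}$, let $T_j=\lceil2t_{j-1}^\nu\rceil$. Choose an integer $t_j\in[T_j,2T_j)$ that minimizes
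$$\sqrt{T_j}\,\varepsilon_t+\sum_{\max\{0,j-k\}\le i<j}|\langle x_t,x_{t_i}\rangle|.$$
The average of this expression over $t$ is at most $(\sum_{n\ge T_j}\varepsilon_n^2)^{1/2}+k\Delta(T_j)$. Therefore
$$\sqrt{t_j}\,\varepsilon_{t_j}\to0,\qquad\max_{1\le j-i\le k}|\langle x_{t_j},x_{t_i}\rangle|\to0.\tag{9}$$
Moreover, $t_{j-1}^\nu\le t_j\le6t_{j-1}^\nu$. Since $\nu>1$, this gives $\log t_j\lesssim\nu^j$.

*Step 2: each chosen iterate lies essentially in a spectral band.* Let $E$ be the spectral measure of $(\mathcal R^*\mathcal R)^{1/2}$. By Lemma 3.3 and (9),
$$\|E((t_j^{-1/4},\infty))x_{t_j}\|\le t_j^{1/4}\|\mathcal Rx_{t_j}\|\to0.$$

Next put $Q_n=E([0,n^{-3}))$. For a unit vector $v$ in the range of $Q_n$, Lemma 2.1(ii) gives $\|R_i^*v\|^2\le n^{-3}$. Hence $\|Q_nR_i\|\le n^{-3/2}$. The vectors $y_l^*$ and $z_l^*$ are images of bounded sequences under $R_1$ and $R_2$. So (3) gives, for $n\ge m$,
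$$\|Q_nx_n\|\le\|Q_nx_m\|+Mn^{-1/2}+\sum_{l\ge m}\|r_l\|.$$
For fixed $m$ we have $Q_nx_m\to P_Sx_m=0$. It follows that $Q_nx_n\to0$. Thus the vectors
$$v_j=E\big([t_j^{-3},t_j^{-1/4}]\big)x_{t_j}$$
satisfy $\|v_j-x_{t_j}\|\to0$.

*Step 3: counting dimensions.* If $j-i\ge k$, then $t_j>t_i^{12}$. The two bands are then disjoint, so $\langle v_i,v_j\rangle=0$. By (9), the remaining off-diagonal inner products tend to $0$, while $\|v_j\|\to\ell>0$.

Hence, for some $J$, the Gram matrix of $\{v_j\}_{j>J}$ is strictly diagonally dominant. The vectors $v_{J+1},\dots,v_{J+n}$ are therefore linearly independent, and they lie in the range of $E([t_{J+n}^{-3},\infty))$. Consequently
$$s_n\ge t_{J+n}^{-3}\ge\exp(-K\nu^n)$$
for some $K$ and all $n$. This contradicts the hypothesis, so $\ell=0$.

(2) Let $h=2/(\nu-1)\ge2$, and let $L\ge1$ be large. Define
$$N_k=\lceil\exp(L\nu^k+hk)\rceil\quad(k\ge0),$$
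$$\delta_k=2^{-k}N_k^{-\gamma},\qquad g_k=\frac{\pi}{2\delta_k(N_k-N_{k-1})}\quad(k\ge1).$$
Since $N_k\ge2N_{k-1}$, we have $\frac\pi2\,2^kN_k^{\gamma-1}\le g_k\le\pi\,2^kN_k^{\gamma-1}$. As $1-\gamma=\nu/2>1/2$, it follows that
$$g_k\le\pi e^{-L\nu^k/2},\qquad\sum_k\frac{g_{k+1}}{g_k}<\infty,\qquad N_kg_{k-1}^2\lesssim4^kN_kN_{k-1}^{-\nu}\lesssim(4e^{-2})^k.\tag{10}$$

Put $\tau_1=1$ and $\tau_{N_k-1}=\delta_k$ for $k\ge1$, and let all other $\tau_n$ be zero. Then $\Gamma\le2$, and $\sum_{j\ge n}\tau_j\le n^{-\gamma}$ for $n\ge2$. The sequence $\lambda_n=\lambda_1+\sum_{j<n}\tau_j$ has a constant value $\lambda^{(k)}$ on the stage $N_{k-1}\le n<N_k$, and $\lambda^{(k+1)}-\lambda^{(k)}=\delta_k$.

Let $\{f_j\}$ be the standard basis of $\ell^2$. Define $J_j$ by $J_jf_j=f_{j+1}$, $J_jf_{j+1}=-f_j$, and $J_jf_i=0$ for all other $i$. Set
$$A=\frac1\theta\sum_{j\ge1}g_jJ_j,\qquad F=-\frac1{(1-\theta)\xi_1}\sum_{j\ge1}\lambda^{(j+1)}g_jJ_j.$$
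These operators are skew-adjoint and tridiagonal. On the closed span of $\{f_j:j\ge n\}$, their norms are at most $M\exp(-L\nu^{n-1}/2)$, with $M$ independent of $L$. For large $L$, we thus have $s_n\le\exp(-K\nu^n)$ for all $n$, and $\|A\|,\|F\|\le\delta$ with $\delta$ from Lemma 3.4. In particular, $\lambda_n$ is the step size generated by the algorithm, and (P$_\gamma$) holds.

During stage $k$,
$$-(a_nA+b_nF)=\sum_j(\lambda^{(j+1)}-\lambda^{(k)})g_jJ_j.$$
The term $j=k-1$ vanishes. So on the plane spanned by $f_k$ and $f_{k+1}$, this operator acts as
$$\delta_kg_kJ_k+(\delta_k+\delta_{k+1})g_{k+1}J_{k+1}.$$
Put $x_n=f_1$ for $n<N_0$. For $N_{k-1}\le n\le N_k$, put
$$x_n=\cos\phi_n\,f_k+\sin\phi_n\,f_{k+1},\qquad\phi_n=(n-N_{k-1})\delta_kg_k.$$
The angle reaches $\pi/2$ at $n=N_k$, so the stages fit together. Clearly $\|x_n\|=1$ and $x_n\rightharpoonup0$.

In (3), take $y_n=z_n=x_n$, $y_n^*=Ax_n$ and $z_n^*=Fx_n$. During stage $k\ge2$,
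$$\|r_n\|\le(\delta_kg_k)^2+2\delta_kg_{k+1},\qquad\varepsilon_n\lesssim g_{k-1}.$$
The stage has $\pi/(2\delta_kg_k)$ steps. It therefore contributes $O(\delta_kg_k+g_{k+1}/g_k)$ to $\sum\|r_n\|$ and $O(N_kg_{k-1}^2)$ to $\sum\varepsilon_n^2$. Both series converge by (10). Thus $\{x_n\}$ is an approximate orbit, and Lemma 3.4 completes the proof. ∎

As $\gamma\uparrow1/2$, the base $\nu$ decreases to $1$. The next theorem examines this endpoint with no compactness assumption. Call $\varphi\in C^2([1,\infty))$ *regular* if it is positive and integrable, $t\varphi'(t)/\varphi(t)$ tends to a finite limit $-p$, and $t^2\varphi''(t)/\varphi(t)$ is bounded. Then $p\ge1$, the function $\varphi$ is eventually decreasing, and $t\varphi(t)\to0$.

**Theorem 3.2.** *Let $\varphi$ be regular.*

*(1) Suppose that $\sum n^{-4}\varphi(n)^{-2}=\infty$. If (C1) and (C2) hold and*
$$|\theta_{n+1}-\theta_n|+|\lambda_{n+1}-\lambda_n|+|\xi_{n+1}-\xi_n|=O(\varphi(n)),$$
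*then $\{u_n\}$ converges strongly to a point of $S$.*

*(2) Suppose that $\sum n^{-4}\varphi(n)^{-2}<\infty$. Let $\tau_n=\varphi(n)$ and $\theta_n\equiv\theta\in(0,1)$, and let the other parameters be as in (C2). Then there are bounded linear monotone operators $A,F$ on a separable Hilbert space such that, for $B=0$ and $C=H$, condition (8) holds and strong convergence fails generically.*

*Proof.* (1) Divergence of the series forces $p\ge3/2$. If $p>3/2$, we may replace $\varphi$ by $t^{-3/2}$. So assume that $p=3/2$, and write $\varphi(t)=t^{-3/2}g(t)$. Since $tg'(t)/g(t)\to0$, we have
$$g(t')\lesssim g(t)\max\{t'/t,\,t/t'\}^{1/4}\qquad(t,t'\ge1).\tag{11}$$
Hence the hypothesis is equivalent to $\sum_kg(2^k)^{-2}=\infty$.

With the notation of Lemma 3.3, put
$$c_k=\Big(\sum_{2^k\le n<2^{k+1}}\varepsilon_n^2\Big)^{1/2},\qquad\tilde c_k=\sum_{j\ge k}2^{-(j-k)/2}c_j.$$
Both sequences are square summable. It follows that $\liminf g(2^k)\tilde c_k=0$.

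Since $x_{n+1}-x_n\to0$, we have $\langle x_{N+s},x_N\rangle\to\ell^2$ for each fixed $s$. So (7) gives
$$|\ell^2-\langle x_{m+s},x_m\rangle|\lesssim\sum_{n\ge1}d(n+s,n)\,\varepsilon_{n+s}+\zeta_m.\tag{12}$$
Let $T=2^k$, and average (12) over $T\le s<2T$.

For $n\le T$, (11) gives $d(n+s,n)\lesssim g(n)n^{-1/2}$, and these bounds have sum $O(g(T)\sqrt T)$. The average of $\varepsilon_{n+s}$ is at most $T^{-1/2}(c_k+c_{k+1})$. These indices therefore contribute $O(g(T)\tilde c_k)$.

For $n>T$, we have $d(n+s,n)\lesssim T\varphi(n+s)$. By the Cauchy–Schwarz inequality on dyadic blocks and (11), these indices contribute at most a constant times
$$T\sum_{i\ge T}\varphi(i)\varepsilon_i\lesssim\sum_{j\ge k}2^{k-j}g(2^j)c_j\lesssim g(T)\tilde c_k.$$

Let $k\to\infty$ along a subsequence on which $g(2^k)\tilde c_k\to0$. Since $x_n\rightharpoonup0$, we obtain $\ell^2\lesssim\zeta_m$ for every $m$. Hence $\ell=0$.

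(2) We prescribe the orbit first and then solve for the operators. Let $\lambda=\lambda_1+\Gamma$ and $b=(1-\theta)\xi_1$. For $u\ge0$, put
$$a(u)=\theta\Big(\lambda-\int_{e^u}^\infty\varphi(t)\,dt\Big).$$
Under (8), we have $b_n=b$ and $a_n=a(\log n)+O(\varphi(n))$.

The derivative $a'(u)=\theta e^u\varphi(e^u)$ is positive and bounded, and $\log a'$ has bounded first and second derivatives. Extend $\log a'$ to a $C^2$ function on $\mathbb R$ that is constant on $(-\infty,-1]$. This extends $a$ to $\mathbb R$ in such a way that $|a''|,|a'''|\le Ka'$ for some $K$. Define
$$m(u,v)=\frac{e^{-u}-e^{-v}}{a(u)-a(v)}=-\frac{\int_0^1e^{-u-s(v-u)}\,ds}{\int_0^1a'(u+s(v-u))\,ds},\qquad\tilde m(u,v)=\frac{e^{-u}-a(u)m(u,v)}{b},$$
using the integral formula when $u=v$. Both functions are symmetric in $(u,v)$, and
$$a(u)m(u,v)+b\,\tilde m(u,v)=e^{-u}.\tag{13}$$

Put $\omega(u)=e^{-u}/a'(u)$. The denominator in the integral formula is at least $a'(u)e^{-K|u-v|}$, and the numerator is at most $e^{-u+|u-v|}$. The first two $v$-derivatives of each are bounded by a constant times the function itself. Since $a$ and $a'$ are bounded on $[0,\infty)$, we obtain
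$$|\partial_v^jm(u,v)|+|\partial_v^j\tilde m(u,v)|\lesssim\omega(u)e^{(K+1)|u-v|}\qquad(u\ge0,\ v\in\mathbb R,\ j=0,1,2).\tag{14}$$

Let $\chi=K+2$, and let $H$ be the Sobolev space $W^{2,2}(\mathbb R)$ with
$$\|f\|^2=\frac1{4\chi^3}\int\big(f''^2+2\chi^2f'^2+\chi^4f^2\big).$$
The function $k(t)=(1+\chi|t|)e^{-\chi|t|}$ has Fourier transform $4\chi^3/(\chi^2+\varsigma^2)^2$ at frequency $\varsigma$. Therefore
$$\langle f,k(\cdot-u)\rangle=f(u),\qquad\langle f,-k'(\cdot-u)\rangle=f'(u)\qquad(f\in H).$$
Writing $u=\log n$, define
$$x_n=k(\cdot-u),\qquad v_n=m(u,\cdot)\,k'(\cdot-u),\qquad\tilde v_n=\tilde m(u,\cdot)\,k'(\cdot-u).$$
Then $\|x_n\|=1$. Also $x_n\rightharpoonup0$, because every $f\in H$ vanishes at infinity.

The function $k'$ belongs to $H$, and $|k^{(j)}(t)|\lesssim(1+|t|)e^{-\chi|t|}$ almost everywhere for $j=1,2,3$. So (14) shows that $v_n,\tilde v_n\in H$ and
$$\|v_n\|+\|\tilde v_n\|\lesssim\omega(\log n)=\frac1{\theta n^2\varphi(n)}.\tag{15}$$
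This sequence is square summable by hypothesis.

Since $m$ is symmetric and $k'$ is odd, the numbers
$$\langle v_n,x_l\rangle=m(\log n,\log l)\,k'(\log l-\log n)$$
are antisymmetric in $(n,l)$. The same is true of $\langle\tilde v_n,x_l\rangle$. Apply Lemma 2.2 twice with $\eta=1/\delta$, where $\delta$ comes from Lemma 3.4. We obtain linear monotone operators $A,F$ of norm at most $\delta$ with
$$A(x_n+\eta v_n)=v_n,\qquad F(x_n+\eta\tilde v_n)=\tilde v_n.$$

In (3), take $(y_n,y_n^*)=(x_n+\eta v_n,v_n)$ and $(z_n,z_n^*)=(x_n+\eta\tilde v_n,\tilde v_n)$. Since $\langle v_n,x_n\rangle=\langle\tilde v_n,x_n\rangle=0$, estimate (15) gives $\sum\varepsilon_n^2<\infty$.

Finally, $|f(u+t)-f(u)-tf'(u)|\lesssim t^{3/2}\|f\|$ for $f\in H$ and $t\ge0$. By duality and (13),
$$x_{n+1}-x_n=-\frac1n\,k'(\cdot-\log n)+O(n^{-3/2})=-a(\log n)v_n-b\,\tilde v_n+O(n^{-3/2}).$$
Hence $\|r_n\|\lesssim n^{-3/2}+\varphi(n)$, which is summable. Thus $\{x_n\}$ is an approximate orbit, and Lemma 3.4 completes the proof. ∎

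**Corollary 3.1.** *Assume (C2), and let the weight be constant. Consider all linear problems satisfying (C1) and (8), with all initial guesses.*

*(i) For $\tau_n=n^{-p}$ with $p>1$, Algorithm 1 always converges strongly if and only if $p\ge3/2$.*

*(ii) For $\tau_n=n^{-3/2}\log^q(n+1)$, it always converges strongly if and only if $q\le1/2$.*

**Remark 3.1.** If (P$_\gamma$) holds with $\gamma>1/2$, no condition on $s_n$ or on the increments is needed. Indeed, $a_n$ and $b_n$ then have limits $a$ and $b$, and $h_n=|a_n-a|+|b_n-b|$ is square summable. The sum in (7) is at most $2\sum_{n\ge m}h_n\varepsilon_n$. Letting $N$, then $s$, then $m$ tend to infinity gives $\ell=0$.

**Remark 3.2.** Our results compare with earlier work as follows.

(i) Theorem 3.1 of [1] cannot be improved to strong convergence, even for unconstrained problems with skew-adjoint operators that belong to every Schatten class. This holds for every constant weight and every choice of summable inertial parameters, with suitable increments $\tau_n$.

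(ii) Taking $\gamma=0$ in Theorem 3.1(1) gives strong convergence on linear problems whenever $2^{-n}\log(1/s_n)$ is unbounded above. This covers every admissible parameter choice, including runs in which the self-adaptive rules are active. The base $2$ is optimal.

(iii) In contrast to [4, 5, 6], the steps need not commute. In contrast to [10, 11, 12], the steps in our examples converge in operator norm and have bounded variation, and only one scalar parameter of $T_n$ changes, monotonically.

## 4. Conclusions

We have found two sharp criteria for strong convergence of the algorithm of [1] on linear problems. When the parameters settle at rate $n^{-\gamma}$ with $0\le\gamma<1/2$, the critical decay of the singular values is $\exp(-K(2-2\gamma)^n)$. Without compactness, increments of regular order $\varphi(n)$ are governed by the series $\sum n^{-4}\varphi(n)^{-2}$.

Except when $\gamma=0$ or (8) holds, these conditions concern the step siz, as generated by the run, and not only the parameters chosen in advance. We have not decided whether (P$_{1/2}$) alone, with no bound on the increments, implies strong convergence.
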